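# Convergence to Compact Sets of Inexact Orbits of Nonexpansive Mappings: A Three-Series Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonexpansive mappings whose exact orbits converge to compact sets, and ask which errors, not necessarily summable, preserve this property. In a complete metric space, it is preserved almost surely by random errors for which three numerical series converge at every truncation level. For independent errors in an infinite-dimensional Banach space, we obtain a three-series condition which is necessary and sufficient for the property to be preserved for all sequences of nonexpansive mappings. For a single mapping of a complete geodesic space, we show that either all error bounds tending to zero are admissible or only the summable ones are.

## 1. Introduction

An iteration can seldom be computed exactly, so one would like to know which errors leave its asymptotic behavior intact. Butnariu, Reich, and Zaslavski [1] proved that summable errors preserve the convergence of the orbits of a nonexpansive mapping. Pustylnik, Reich, and Zaslavski did the same for convergence to a closed set [2], and then obtained the following result [3, Theorem 2.1].

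**Theorem 1.1.** *Let $T$ be a nonexpansive self-mapping of a complete metric space $(X,\rho)$, each orbit of which converges to some compact set. If $\sum_n\rho(x_{n+1},Tx_n)<\infty$, then $\{x_n\}$ converges to a compact set.*

They also gave two examples in which nonsummable errors destroy the conclusion. Related results for summable errors concern infinite products [4, 5], and the underlying mechanism is described by the theory of almost-orbits [6, 7]. Nonsummable errors have been treated under the stronger hypothesis that the exact orbits converge uniformly on bounded sets; see [8].

For random errors, much of the literature concerns the Krasnosel'skii–Mann iteration. Weak convergence in Hilbert spaces is proved in [9, 10], and finite-dimensional spaces are studied in [11, 12]. These results use the special form of the iteration, which sometimes allows errors that a general iteration does not tolerate.

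Here we keep the hypotheses of Theorem 1.1 on the space and on the exact orbits, let the mapping change from step to step, and weaken the hypothesis on the errors. Theorem 2.1 replaces summability by the convergence of three series, which measure the large errors, the mean increase of distances, and the fluctuation of distances. Theorem 3.2 gives the exact condition for independent errors in any Banach space, when the errors are required to be harmless for all sequences of mappings. For a single mapping, the condition is sharp in the sense of Theorem 4.1(c).

For example, in $L_p[0,1]$, $1\le p<\infty$, martingale difference errors of norm at most $\gamma_n$ are harmless if $\sum\gamma_n^{\min\{p,2\}}<\infty$. In a suitable Banach space, the norms of harmless errors may tend to zero arbitrarily slowly (Example 3.5). In Section 5, we determine the mappings of complete geodesic spaces for which the error bounds in Theorem 1.1 must be summable.

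Several ideas are borrowed. Comparison with a restarted exact orbit is the method of [1, 3]. A mean-square version in Hilbert spaces appears in [10, proof of Theorem 2.11], so the sufficiency of square-summable martingale errors in that setting is not surprising. Our use of limit sets is in the spirit of [13], and the link between martingales and smoothness of the norm is classical [14]. The shift in Section 4 and the steering argument in Section 5 were suggested by [3, Section 4]. The standard probabilistic facts we use can be found in [15].

## 2. Convergence to compact sets

Let $(X,\rho)$ be a complete metric space. For $A\subset X$, let $\chi(A)\in[0,\infty]$ be the infimum of those $s$ for which finitely many balls of radius $s$ cover $A$. A sequence $\{x_n\}$ *converges to a compact set* if $\rho(x_n,F)\to0$ for some nonempty compact $F$. This is equivalent to relative compactness of $\{x_n\}$, and to $\chi(\{x_n\})=0$.

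Let $T_n:X\to X$, $n\ge0$, be nonexpansive. Put $T_{k,k}=I$ and $T_{k,n}=T_{n-1}\cdots T_k$ for $n>k$. The sequences $\{T_{k,n}x\}_{n\ge k}$, where $k\ge0$ and $x\in X$, are the *exact orbits*.

All random points are Borel measurable and have separable range. Let $\{x_n\}$ be random points of $X$ adapted to a filtration $\{\mathcal F_n\}$. Put $y_n=T_nx_n$, and let $\mu_n$ be a regular conditional distribution of $x_{n+1}$ given $\mathcal F_n$. For $r>0$, define

$$D_r(y,w,z)=\begin{cases}\rho(w,z)-\rho(y,z)&\text{if }\rho(y,w)\le r<\rho(y,z),\\0&\text{otherwise,}\end{cases}\tag{2.1}$$

and

$$\begin{aligned}p_n(r)&=\mu_n\{w:\rho(y_n,w)>r\},\\ a_n(r)&=\sup_{z\in X}\int D_r(y_n,w,z)\,\mu_n(dw),\\ v_n(r)&=\sup_{z\in X}\int D_r(y_n,w,z)^2\,\mu_n(dw).\end{aligned}\tag{2.2}$$

The choice $z=y_n$ shows that $a_n(r)\ge0$. Finally, set

$$S(r)=\sum_{n=0}^\infty\bigl(p_n(r)+a_n(r)+v_n(r)\bigr).\tag{2.3}$$

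**Theorem 2.1.** *Suppose that every exact orbit of the nonexpansive mappings $\{T_n\}$ converges to a compact set. Then, for each $r>0$,*

$$\chi(\{x_n\})\le2r\quad\text{almost surely on }\{S(r)<\infty\}.\tag{2.4}$$

*If $S(r)<\infty$ almost surely for every $r>0$, then the following assertions hold almost surely.*

*(a) The sequence $\{x_n\}$ converges to a compact set.*

*(b) If all exact orbits converge, then $\{x_n\}$ converges.*

*(c) If $T_n=T$ for all $n$, then $\rho(x_n,T^nz)\to0$ for some $z\in X$, which may depend on the sample point.*

*Proof.* The ranges of the $x_n$ lie in a closed separable subset which is invariant under every $T_n$. Restriction to this subset can only decrease $S(r)$, so we may assume that $X$ is separable. The suprema in (2.2) can then be taken over a countable dense set, and hence are $\mathcal F_n$-measurable.

Fix $r>0$ and omit it from $p_n,a_n,v_n$. Put

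$$s_k=\sup_{n\ge k}\rho(x_n,T_{k,n}x_k).$$

We claim that

$$\liminf_{k\to\infty}s_k\le2r\quad\text{almost surely on }\{S(r)<\infty\}.\tag{2.5}$$

Let $0<\epsilon<1$, and consider the increasing events

$$G_k=\Bigl\{\sum_{n\ge k}(a_n+v_n)\le\epsilon^3\Bigr\}\cap\{\rho(x_{n+1},y_n)\le r\text{ for all }n\ge k\}.$$

By the conditional Borel–Cantelli lemma, their union contains almost all of $\{S(r)<\infty\}$.

Fix $k$. For $n\ge k$, put $z_n=T_{k,n}x_k$ and $\eta_n=D_r(y_n,x_{n+1},z_{n+1})$. Then $|\eta_n|\le r$. Since $y_n$ and $z_{n+1}$ are $\mathcal F_n$-measurable,

$$\mathbb E(\eta_n\mid\mathcal F_n)\le a_n,\qquad\mathbb E(\eta_n^2\mid\mathcal F_n)\le v_n.$$

The martingale

$$M_m=\sum_{n=k}^{m-1}\mathbf 1_{\{v_k+\dots+v_n\le\epsilon^3\}}\bigl(\eta_n-\mathbb E(\eta_n\mid\mathcal F_n)\bigr),\qquad m\ge k,$$

therefore satisfies $\mathbb EM_m^2\le\epsilon^3$. By Doob's inequality, $\mathbb P(\sup_m|M_m|>\epsilon)\le\epsilon$.

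Consider a sample point of $G_k$ at which $\sup_m|M_m|\le\epsilon$. There,

$$\sum_{n=i}^{m-1}\eta_n\le2\epsilon+\epsilon^3\le3\epsilon\qquad(k\le i\le m).\tag{2.6}$$

For each $n\ge k$, there are two possibilities. If $\rho(y_n,z_{n+1})\le r$, then $\rho(x_{n+1},z_{n+1})\le2r$. Otherwise,

$$\rho(x_{n+1},z_{n+1})=\rho(T_nx_n,T_nz_n)+\eta_n\le\rho(x_n,z_n)+\eta_n.\tag{2.7}$$

The first possibility occurs for $n=k$. Given $m>k$, take the last $n<m$ for which it occurs, and sum (2.7) over the remaining steps. By (2.6), $\rho(x_m,z_m)\le2r+3\epsilon$. Thus

$$\mathbb P\bigl(G_k\cap\{s_k>2r+3\epsilon\}\bigr)\le\epsilon\quad\text{for every }k.$$

Fatou's lemma gives

$$\mathbb P\bigl(S(r)<\infty,\ \liminf_k s_k>2r+3\epsilon\bigr)\le\epsilon.$$

Letting $\epsilon\downarrow0$, we obtain (2.5).

Exact orbits are relatively compact, so $\chi(\{x_n\})\le s_k$ for every $k$. This proves (2.4).

Assume now that $S(r)<\infty$ almost surely for every $r$. Applying (2.5) with $r=1,1/2,1/3,\dots$, we get $\liminf_k s_k=0$ almost surely. Fix a sample point at which this holds. Then (a) follows at once. If the exact orbits converge, then $\limsup_{m,n\to\infty}\rho(x_m,x_n)\le2s_k$ for every $k$, which proves (b).

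For (c), let $L$ be the set of cluster points of $\{x_n\}$. It is nonempty and compact, and $\rho(x_n,L)\to0$. Since $\rho(x_{n+1},Tx_n)\le2s_k$ for $n\ge k$, the errors tend to zero. If $x_{n_j}\to w$, any cluster point of $\{x_{n_j-1}\}$ is therefore mapped by $T$ to $w$. Hence $L\subset T(L)$, and so $L\subset T^k(L)$ for every $k$.

Choose $w_k\in L$ with $\rho(x_k,T^kw_k)=\rho(x_k,L)$. Along a subsequence, $s_k\to0$ and $w_k$ converges to a point $z$. Assertion (c) follows from

$$\sup_{n\ge k}\rho(x_n,T^nz)\le s_k+\rho(x_k,L)+\rho(w_k,z).\qquad\square$$

Theorem 2.1 contains Theorem 1.1. Indeed, for a nonrandom sequence with summable errors $\gamma_n$, we have $p_n(r)=0$ eventually, $a_n(r)\le\gamma_n$, and $v_n(r)\le\gamma_n^2$.

## 3. Convergence to compact sets in Banach spaces

Let $Y\ne\{0\}$ be a real Banach space, and let $T_n:Y\to Y$ be nonexpansive. Consider

$$x_0\in Y,\qquad x_{n+1}=T_nx_n+e_n,\tag{3.1}$$

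where $e_n$ is $\mathcal F_{n+1}$-measurable. The symbols $\mathbb P_n$ and $\mathbb E_n$ refer to a regular conditional distribution of $e_n$ given $\mathcal F_n$. Put $e_n^r=e_n\mathbf 1_{\{\|e_n\|\le r\}}$. Then $p_n(r)=\mathbb P_n(\|e_n\|>r)$. Define

$$b_n(r)=\sup_{\|u\|=r}\mathbb E_n\|u+e_n^r\|-r,\qquad c_n(r)=\sup_{f\in Y^*,\,\|f\|=1}\mathbb E_n\bigl[f(e_n^r)^2\bigr],$$

$$Q(r)=\sum_{n=0}^\infty\bigl(p_n(r)+b_n(r)+c_n(r)\bigr).\tag{3.2}$$

These quantities do not involve the mappings. For independent errors, we take $\mathcal F_n=\sigma(e_0,\dots,e_{n-1})$, and they are nonrandom.

**Lemma 3.1.** *We have $\|\mathbb E_ne_n^r\|\le b_n(r)$. Moreover, $Q(r)<\infty$ implies $S(r)<\infty$.*

*Proof.* The first assertion is Jensen's inequality, applied with $u$ in the direction of $\mathbb E_ne_n^r$, or with any $u$ of norm $r$ if this mean vanishes.

For a unit vector $w$ and any $e$, the function $t\mapsto\|tw+e\|-t$ is nonincreasing. Hence

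$$\mathbb E_n\|u+e_n^r\|-\|u\|\le b_n(r)\qquad(\|u\|\ge r).\tag{3.3}$$

Let $f_u$ be a unit functional with $f_u(u)=\|u\|$, and put

$$B(u,e)=\|u+e\|-\|u\|-f_u(e)\in[0,2\|e\|].$$

For $\|u\|\ge r$, we obtain

$$\mathbb E_nB(u,e_n^r)\le2b_n(r),\qquad\mathbb E_n\bigl(\|u+e_n^r\|-\|u\|\bigr)^2\le2c_n(r)+8rb_n(r).\tag{3.4}$$

Taking $u=y_n-z$ gives $a_n(r)\le b_n(r)$ and $v_n(r)\le2c_n(r)+8rb_n(r)$. $\square$

We say that the errors *preserve convergence to compact sets* if the sequence (3.1) almost surely converges to a compact set, for every $x_0$ and every sequence of nonexpansive mappings whose exact orbits converge to compact sets. *Preservation of convergence* is defined in the same way, with convergence to points in both places.

**Theorem 3.2.** *Let $\{e_n\}$ be independent random points of $Y$.*

*(a) If $\dim Y=\infty$, the errors preserve convergence to compact sets if and only if $Q(r)<\infty$ for every $r>0$.*

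*(b) If $\dim Y<\infty$, they preserve convergence to compact sets if and only if $Q(r)<\infty$ for some $r>0$.*

*(c) In either case, they preserve convergence if and only if $Q(r)<\infty$ for every $r>0$.*

*Proof.* Sufficiency follows from Lemma 3.1 and Theorem 2.1. For (b), note that (2.4) makes $\{x_n\}$ bounded. Necessity is contained in Theorem 4.1 below. $\square$

For nonrandom errors, $b_n(r)=\|e_n^r\|$, and the criterion is summability. For $Y=\mathbb R$, it is Kolmogorov's three-series condition, with the series of means required to converge absolutely.

We next evaluate the criterion in some cases. Independence is not needed for these calculations, so Theorem 2.1 applies to dependent errors as well. Let

$$\varphi(t)=\sup\Bigl\{\tfrac12\bigl(\|u+tw\|+\|u-tw\|\bigr)-1:\|u\|=\|w\|=1\Bigr\}$$

be the modulus of smoothness of $Y$.

**Proposition 3.3.** *Let $\dim Y\ge2$ and $\{\gamma_n\}\subset(0,\infty)$. Suppose that $\sum\varphi(\gamma_n)<\infty$ and that, almost surely, $\|e_n\|\le\gamma_n$ and $\sum\|\mathbb E_ne_n\|<\infty$. Then $Q(r)<\infty$ almost surely for every $r>0$.*

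*If $\sum\varphi(\gamma_n)=\infty$, there are independent symmetric errors with $\|e_n\|=\gamma_n$ and $Q(1)=\infty$.*

*Proof.* The function $\varphi$ is nondecreasing, $\varphi(t)\ge\sqrt{1+t^2}-1$, and there is a constant $C$ such that $\varphi(t)/t^2\le C\varphi(s)/s^2$ for $0<s\le t$; see [16, Section 1.e]. Thus $\sum\varphi(\gamma_n)<\infty$ implies $\sum\gamma_n^2<\infty$ and $\sum\varphi(\gamma_n/r)<\infty$.

Once $\gamma_n\le r$, we have $p_n(r)=0$ and $c_n(r)\le\gamma_n^2$. Also, for $\|u\|=r$,

$$B(u,e_n)\le B(u,e_n)+B(u,-e_n)\le2r\varphi(\gamma_n/r).$$

Hence $b_n(r)\le\|\mathbb E_ne_n\|+2r\varphi(\gamma_n/r)$, which proves the first assertion.

For the second, choose unit vectors $u_n,w_n$ which give at least half the supremum defining $\varphi(\gamma_n)$. Let $e_n=\pm\gamma_nw_n$, with independent fair signs. Then $p_n(1)=1$ if $\gamma_n>1$, and $b_n(1)\ge\varphi(\gamma_n)/2$ otherwise. $\square$

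**Proposition 3.4.** *Let $Y$ be $\ell_p$ or $L_p[0,1]$, where $1\le p<\infty$, and write $\bar e_n=e_n^1$. Then $Q(r)<\infty$ for every $r>0$ if and only if*

$$\sum_n\Bigl(\|\mathbb E_n\bar e_n\|+\mathbb E_n\min\{\|e_n\|^p,1\}\Bigr)<\infty\tag{3.5}$$

*and, when $p>2$,*

$$\sum_n\bigl\|\mathbb E_n|\bar e_n|^2\bigr\|_{p/2}<\infty.\tag{3.6}$$

*Here $|\bar e_n|^2$ is the pointwise square.*

*Proof.* Constants $C$ below depend only on $p$. For $\|u\|=r$, take $f_u=r^{1-p}|u|^{p-1}\operatorname{sgn}u$, and put

$$G(u,e)=\|u+e\|^p-r^p-pr^{p-1}f_u(e).$$

The nonnegative function $|1+t|^p-1-pt$ is at most $C|t|^p$ for $p\le2$, and is comparable to $t^2+|t|^p$ for $p>2$. Consequently,

$$0\le G(u,e)\le C\|e\|^p\quad(p\le2),\qquad G(u,e)\asymp\|e\|^p+\int|u|^{p-2}|e|^2\quad(p>2).\tag{3.7}$$

For $p>2$, duality gives

$$\sup_{\|u\|=r}\mathbb E_n\int|u|^{p-2}|\bar e_n|^2=r^{p-2}\bigl\|\mathbb E_n|\bar e_n|^2\bigr\|_{p/2}.\tag{3.8}$$

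Assume the stated conditions. Markov's inequality gives $\sum p_n(r)<\infty$ for all $r$. Replacing $e_n^r$ by $\bar e_n$ therefore changes $b_n(r)$ and $c_n(r)$ by summable amounts. By convexity of $t^p$,

$$\|u+e\|-r\le f_u(e)+\frac{G(u,e)}{pr^{p-1}}.$$

Together with (3.7) and (3.8), this gives $\sum b_n(r)<\infty$. For a unit functional $f$, the quantity $\mathbb E_n[f(\bar e_n)^2]$ is at most $\mathbb E_n\|\bar e_n\|^p$ if $p\le2$. If $p>2$, the Minkowski and Hölder inequalities bound it by $\|\mathbb E_n|\bar e_n|^2\|_{p/2}$. Thus $\sum c_n(r)<\infty$.

Conversely, suppose that $Q(1)<\infty$. Since $(1+t)^p-1\le pt+Ct^2$ for $|t|\le1$, (3.4) yields

$$\sup_{\|u\|=1}\mathbb E_nG(u,\bar e_n)\le C\bigl(b_n(1)+c_n(1)\bigr).\tag{3.9}$$

If the $u_j$ are disjointly supported unit vectors, then $G(u_j,e)\to\|e\|^p$ for every $e$. Fatou's lemma and (3.9) give $\sum\mathbb E_n\|\bar e_n\|^p<\infty$. Together with Lemma 3.1 and $\sum p_n(1)<\infty$, this proves (3.5). Condition (3.6) follows from (3.7)–(3.9). $\square$

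**Example 3.5.** Let $Y$ be the $c_0$-sum of the spaces $\ell_{n+2}$, $n\ge0$. For *every* positive sequence $\gamma_n\to0$, there are independent errors in $Y$ with $\|e_n\|=\gamma_n$ which preserve convergence to compact sets.

To see this, write $q=n+2$ and $N=2^{q^2}$. Let $e_n$ be $\pm\gamma_n$ times the $i$th unit vector of the summand $\ell_q$, where the sign and $i\in\{1,\dots,N\}$ are chosen uniformly, independently for different $n$. Suppose that $\gamma_n\le r/2$ and $\|u\|=r$, and let $w$ be the component of $u$ in $\ell_q$. Separating its $i$th coordinate, we get

$$\|u+e_n\|\le(r^q+\gamma_n^q)^{1/q}+|w_i|\le r+r2^{-q}+|w_i|.$$

Since $\mathbb E|w_i|\le rN^{-1/q}=r2^{-q}$, it follows that $b_n(r)\le2r2^{-q}$. The restriction of a unit functional to $\ell_q$ has $\ell_2$-norm at most one, so $c_n(r)\le\gamma_n^2/N$. Also, $p_n(r)=0$. Thus $Q(r)<\infty$ for every $r$.

## 4. Nonconvergence to compact sets for given errors

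In this section, the errors are given and the mappings are constructed. Call a sequence of nonexpansive mappings $T_n:Y\to Y$ *absorbing* if $T_n0=0$ for all $n$ and $T_n\equiv0$ for infinitely many $n$. All exact orbits of such a sequence are eventually zero.

**Theorem 4.1.** *Let $\{e_n\}$ be independent random points of $Y$, and suppose that $Q(r)=\infty$ for some $r>0$.*

*(a) The errors do not preserve convergence. If $\dim Y=\infty$, there is an absorbing sequence for which (3.1) almost surely converges to no compact set.*

*(b) If $Q(r)=\infty$ for every $r>0$, there is an absorbing sequence for which (3.1) is almost surely unbounded.*

*(c) Let $1\le q<\infty$, and let $J_n$ embed $Y$ as the $n$th coordinate of $\ell_q(Y)$. There is a single nonexpansive mapping $T:\ell_q(Y)\to\ell_q(Y)$, all of whose orbits converge to zero, such that the sequence*

$$\xi_0=0,\qquad\xi_{n+1}=T\xi_n+J_{n+1}e_n$$

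*almost surely converges to no compact set.*

If $Y$ is $\ell_p$ or $L_p[0,1]$, $1\le p<\infty$, then $\ell_p(Y)$ is linearly isometric to $Y$. In these spaces, any independent errors violating the criterion thus have isometric copies which defeat a single mapping of the same space.

The proof rests on a lemma. A *block* on an integer interval $[m,n)$ consists of nonexpansive mappings $T_m,\dots,T_{n-1}$ which fix zero, with $T_m\equiv0$. Its *output* is the point $x_n$ given by (3.1). The output depends only on $e_m,\dots,e_{n-1}$.

**Lemma 4.2.** *Let the errors be independent and let $Q(r)=\infty$. For each $k$, there are finitely many blocks on intervals $[m_j,n_j)$, with $k\le m_1<n_1<m_2<\dots<n_l$, such that*

$$\sum_{j=1}^l\mathbb P(\|x_{n_j}\|\ge r/2)\ge1.\tag{4.1}$$

*Proof.* We omit $r$ from $p_i,b_i,c_i$, and here write $\bar e_i=e_i^r$.

If $\sum p_i=\infty$, then this series diverges over the even or over the odd indices. The block on $[i,i+1)$ has output $e_i$, so sufficiently many such blocks, with $i\ge k$ of the appropriate parity, satisfy (4.1).

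Assume that $\sum p_i<\infty$. We show that, for every sufficiently large $m$, there is a block on some $[m,n)$ whose output, *computed with the errors $\bar e_i$*, satisfies

$$\mathbb P(\|x_n\|\ge r/2)\ge1/2.\tag{4.2}$$

This suffices. Indeed, when $\sum_{i\ge m}p_i\le1/4$, the probability for the original errors is at least $1/4$, and four successive blocks give (4.1).

*Case 1: $\sum\|\mathbb E\bar e_i\|=\infty$ or $\sum c_i=\infty$.* We choose unit functionals $f_i$ and unit vectors $w_i$ with $f_i(w_i)=1$ as follows. If the first series diverges, we require $f_i(\mathbb E\bar e_i)=\|\mathbb E\bar e_i\|$. Otherwise, we require $\mathbb E[f_i(\bar e_i)^2]\ge c_i/2$. This is possible because norm-attaining functionals are dense in $Y^*$ by the Bishop–Phelps theorem [17]. With the latter choice, $\sum\operatorname{Var}f_i(\bar e_i)=\infty$.

Set $T_m=0$ and $T_ix=f_{i-1}(x)w_i$ for $i>m$. By induction,

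$$f_{n-1}(x_n)=\sum_{i=m}^{n-1}f_i(\bar e_i).\tag{4.3}$$

The summands are independent and bounded by $r$. If the variance of (4.3) tends to infinity, the Lindeberg central limit theorem shows that its probability of lying in an interval of length $r$ tends to zero, uniformly in the interval. If the variance stays bounded, then the mean tends to infinity, and Chebyshev's inequality applies. In both situations, $\mathbb P(|f_{n-1}(x_n)|<r/2)\to0$, which gives (4.2).

*Case 2: $\sum\|\mathbb E\bar e_i\|<\infty$ and $\sum c_i<\infty$.* Now $\sum b_i=\infty$. Choose unit vectors $w_i$ and unit functionals $f_i$ such that

$$f_i(w_i)=1,\qquad\mathbb E\|rw_i+\bar e_i\|-r\ge b_i-2^{-i}.$$

The functions

$$\beta_i(t)=\|tw_i+\bar e_i\|-t-f_i(\bar e_i),\qquad t\ge0,$$

are nonnegative and nonincreasing. The variables $\beta_i(r)$ are independent, lie in $[0,2r]$, and have a divergent series of means. By Kolmogorov's three-series theorem, $\sum\beta_i(r)=\infty$ almost surely. By the same theorem, $\sum f_i(\bar e_i)$ converges almost surely. For all sufficiently large $m$, the event

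$$\sum_{i\ge m}\beta_i(r)=\infty,\qquad\Bigl|\sum_{i=j}^{n-1}f_i(\bar e_i)\Bigr|\le r/2\quad\text{for all }m\le j<n\tag{4.4}$$

therefore has probability at least $3/4$.

Set $T_m=0$ and $T_ix=\|x\|w_i$ for $i>m$. Put $R_m=0$ and $R_i=\|x_i\|$ for $i>m$. Then

$$R_{i+1}=R_i+f_i(\bar e_i)+\beta_i(R_i)\qquad(i\ge m).\tag{4.5}$$

On the event (4.4), some $R_j$ exceeds $r$. Otherwise, (4.5) would give

$$r\ge R_n\ge\sum_{i=m}^{n-1}\beta_i(r)-r/2\longrightarrow\infty.$$

Once $R_j>r$, (4.4) and (4.5) imply $R_n\ge r/2$ for all $n\ge j$. Hence (4.2) holds for large $n$. $\square$

*Proof of Theorem 4.1.* Repeated use of Lemma 4.2 gives infinitely many blocks on intervals $[m_j,n_j)$, with $n_j<m_{j+1}$, such that $\sum_j\mathbb P(\|x_{n_j}\|\ge r/2)=\infty$. Define $T_{n_j}x=\|x\|h_j$, where the unit vectors $h_j$ are at our disposal. Let all remaining mappings be zero. The resulting sequence is absorbing. The outputs are independent and do not depend on the $h_j$. By the Borel–Cantelli lemma, almost surely

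$$\|x_{n_j}\|\ge r/2\quad\text{for infinitely many }j.\tag{4.6}$$

(a) Suppose that the errors preserve convergence. Applying this to the sequence of zero mappings shows that $\{e_n\}$ converges almost surely. For our absorbing sequence, $T_nx_n=x_{n+1}-e_n$ must then converge almost surely. But it vanishes for $n=m_j$ and has norm $\|x_{n_j}\|$ for $n=n_j$, contrary to (4.6).

Let $\dim Y=\infty$, and let $\{d_i\}$ be dense in the union of the ranges of the errors. We choose increasing finite-dimensional subspaces $V_j$ and the vectors $h_j$ inductively. Let $V_j$ contain the preceding subspaces, the vectors $h_i$ with $i<j$, the vectors $d_1,\dots,d_j$, and enough further $d_i$ that

$$\mathbb P\bigl(\operatorname{dist}(e_{n_j},V_j)>r/8\bigr)\le2^{-j}.$$

By Riesz's lemma, choose $h_j$ with $\operatorname{dist}(h_j,V_j)\ge1/2$.

The points $x_{n_j+1}=\|x_{n_j}\|h_j+e_{n_j}$ lie in $V=\overline{\bigcup_jV_j}$. By (4.6) and the Borel–Cantelli lemma, almost surely $\operatorname{dist}(x_{n_j+1},V_j)\ge r/8$ for infinitely many $j$. The corresponding subsequence has no cluster point, because $\operatorname{dist}(y,V_j)\to0$ for every $y\in V$.

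(b) Repeat the construction, applying Lemma 4.2 successively with $r=1,2,3,\dots$. Let $r_j$ be the value used for the $j$th block. Then $r_j\to\infty$, and almost surely $\|x_{n_j}\|\ge r_j/2$ infinitely often.

(c) Take an absorbing sequence satisfying (4.6), and define

$$T(u_0,u_1,\dots)=(0,T_0u_0,T_1u_1,\dots).$$

This is a nonexpansive self-mapping of $\ell_q(Y)$. Every finitely supported vector is sent to zero by some power of $T$. By density, all orbits converge to zero. With $x_0=0$, we have $\xi_n=J_nx_n$. By (4.6), this sequence almost surely has an $r/2$-separated subsequence. $\square$

## 5. Nonconvergence to compact sets for a given mapping

We now fix the mapping and construct the errors. We show that the behavior exhibited by the two examples of [3] occurs for every mapping outside one explicit class.

A metric space is *geodesic* if any two points are joined by an isometric image of an interval. A nonempty compact set $K$ is a *compact attractor* of $T$ if $\sup_{x\in A}\rho(T^nx,K)\to0$ for every nonempty bounded set $A$.

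**Theorem 5.1.** *Let $T$ be a nonexpansive self-mapping of a complete geodesic space $X$.*

*(a) If $T$ has a compact attractor $K$, then $\rho(x_{n+1},Tx_n)\to0$ implies $\rho(x_n,K)\to0$.*

*(b) Suppose that $T$ has no compact attractor. For each $x_0\in X$ and each $\{\gamma_n\}\subset[0,\infty)$ with $\sum\gamma_n=\infty$, there is a sequence starting at $x_0$, with $\rho(x_{n+1},Tx_n)\le\gamma_n$, which converges to no compact set.*

*(c) If, in the situation of (b), $X$ is a Banach space and $\sum\gamma_n^2=\infty$, then the same conclusion holds almost surely for a sequence*

$$x_{n+1}=Tx_n+\sigma_nh_n.$$

*Here the $\sigma_n$ are independent fair signs, $h_n$ is a function of $\sigma_0,\dots,\sigma_{n-1}$, and $\|h_n\|\le\gamma_n$.*

Part (a) is of a known type (cf. [8]) and is included to complete the alternative. The other parts use the following lemma.

**Lemma 5.2.** *If $T$ has no compact attractor, there is $\epsilon>0$ with the following property. For every nonempty finite set $F$, there is a nonempty bounded set $A$ such that $\sup_{w\in A}\rho(T^Nw,F)>\epsilon$ for infinitely many $N$.*

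*Proof.* Otherwise, for each $j\ge1$ there is a nonempty finite set $F_j$ such that, for every nonempty bounded $A$, we have $\sup_{w\in A}\rho(T^Nw,F_j)\le1/j$ for all large $N$. The set

$$K=\{x:\rho(x,F_j)\le1/j\text{ for all }j\}$$

is closed and totally bounded, hence compact. If $\{w_i\}$ is bounded and $N_i\to\infty$, then $\{T^{N_i}w_i\}$ is totally bounded and its cluster points lie in $K$. Thus $K$ is nonempty and is a compact attractor, a contradiction. $\square$

*Proof of Theorem 5.1.* (a) Fix $\theta\in K$, and let $d=\operatorname{diam}K$. Choose $N\ge1$ so that $\rho(T^Nx,\theta)\le d+1$ whenever $\rho(x,\theta)\le d+3$. Compare a more distant $x$ with the point at distance $d+3$ from $\theta$ on a geodesic to $x$. This gives

$$\rho(T^Nx,\theta)\le\max\{\rho(x,\theta)-2,\ d+1\}\qquad(x\in X).$$

For each fixed $l$,

$$\rho(x_{n+l},T^lx_n)\le\sum_{i=n}^{n+l-1}\rho(x_{i+1},Tx_i)\longrightarrow0.\tag{5.1}$$

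Hence $\rho(x_{n+N},\theta)\le\max\{\rho(x_n,\theta),d+2\}$ for large $n$, so $A=\{x_n\}$ is bounded. By (5.1),

$$\limsup_n\rho(x_n,K)\le\sup_{x\in A}\rho(T^lx,K).$$

The right-hand side tends to zero as $l\to\infty$.

(b) We proceed in stages, with $\epsilon$ from Lemma 5.2. Suppose that $x_0,\dots,x_m$ have been defined. Apply the lemma to $F=\{x_0,\dots,x_m\}$, and put $d=\sup_{w\in A}\rho(x_m,w)$. Choose $N\ge1$ and $w\in A$ such that

$$\rho(T^Nw,F)>\epsilon,\qquad\sum_{n=m}^{m+N-1}\gamma_n\ge d.\tag{5.2}$$

Put $z_n=T^{n-m}w$. For $m\le n<m+N$, obtain $x_{n+1}$ by moving from $Tx_n$ along a geodesic toward $z_{n+1}$ through the distance $\min\{\gamma_n,\rho(Tx_n,z_{n+1})\}$. Then

$$\rho(x_{n+1},z_{n+1})\le\max\{\rho(x_n,z_n)-\gamma_n,0\}.$$

Thus $x_{m+N}=T^Nw$. The endpoints of successive stages form an $\epsilon$-separated subsequence.

(c) Replacing $\gamma_n$ by $\min\{\gamma_n,\epsilon/2\}$ preserves the divergence of $\sum\gamma_n^2$. We use the same stages, making all choices at time $m$ as functions of the preceding signs. By the central limit theorem, we can replace the second requirement in (5.2) by

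$$\mathbb P\Bigl(\sum_{n=m}^{m+N-1}\sigma_n\gamma_n>d\Bigr)\ge\frac13,\tag{5.3}$$

where the preceding signs are held fixed.

If $\|Tx_n-z_{n+1}\|\le\epsilon/2$, set $h_n=0$. By nonexpansiveness, this case then persists until the end of the stage. Otherwise, let $h_n$ have length $\gamma_n$ and the direction of $z_{n+1}-Tx_n$. In this second case,

$$\|x_{n+1}-z_{n+1}\|=\|Tx_n-z_{n+1}\|-\sigma_n\gamma_n\le\|x_n-z_n\|-\sigma_n\gamma_n.$$

On the event in (5.3), the second case cannot occur at every step, since distances are nonnegative. On that event, therefore, $\|x_{m+N}-T^Nw\|\le\epsilon/2$, and so $\rho(x_{m+N},F)>\epsilon/2$.

Each stage has this outcome with conditional probability at least $1/3$. By the conditional Borel–Cantelli lemma, almost surely infinitely many stages do. Their endpoints form an $\epsilon/2$-separated subsequence. $\square$

Suppose, finally, that $T$ satisfies the hypotheses of Theorem 1.1 on a geodesic space. Call $\{\gamma_n\}$ *admissible* if every inexact orbit with errors at most $\gamma_n$ converges to a compact set. By Theorems 1.1 and 5.1, either every sequence tending to zero is admissible, or the admissible sequences are exactly the summable ones. The first alternative holds precisely when $T$ has a compact attractor.

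If $X$ is a Banach space of dimension at least two with $\varphi(t)=O(t^2)$, then Theorem 2.1, Proposition 3.3, and Theorem 5.1 give the same alternative for almost sure convergence under martingale difference errors, with square summability in place of summability.
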